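\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\inner[1]{\langle #1 \rangle}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\cum}{cum}

\title{Tensor PCA in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tensor PCA one must recover a unit vector $\bm v\in\R^n$ from $\tau\bm v^{\otimes 3}$ plus noise. Efficient algorithms are known when $\tau=\Omega(n^{3/4})$, and the fastest of those that handle every $\bm v$ take time of order $n^3$, the size of the input. We show that the homotopy initialization of Anandkumar, Deng, Ge and Mobahi leads to an algorithm that skips almost all of the input as soon as $\tau\gg n^{3/4}$. For every $\bm v$ and all $Cn^{3/4}\le\tau\le n^{3/2}$, it reaches squared error $\eps$ in time $O(n^9/\tau^8+n^4/(\eps\tau^2))$ and space $O(n)$. The algorithm runs power iteration on a sequence of disjoint, unevenly shaped blocks, and it needs no noise injection. We prove that every algorithm must read $\Omega(n^4/(\eps\tau^2))$ entries, which determines the time complexity of tensor PCA up to a constant factor for $\tau\ge n^{5/6}$. For weaker signals, we match the term $n^9/\tau^8$ up to logarithmic factors with a lower bound for low-degree estimators.
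\end{abstract}

\section{Introduction}

Tensor methods are often limited by the size of their input. A third order tensor in dimension $n$ has $n^3$ entries, so even one step of a local search method is expensive. Much work has gone into replacing convex relaxations by algorithms that run in linear time, and it is tempting to regard linear time as the end of the road.

However, the unknown in these problems usually has only $n$ parameters. When the signal is stronger than what efficient algorithms need, most of the input is redundant, and one can hope to trade the surplus signal for speed. In this paper we study this trade-off for tensor PCA. We find that it is polynomially better than the one given by uniform subsampling, and that over a wide range of signal strengths an algorithm can be as fast as information theory permits.

\subsection{Homotopy Initialization}

Homotopy methods attack a nonconvex objective by first optimizing a heavily smoothed version of it. Anandkumar, Deng, Ge and Mobahi~\cite{ADGM} showed that for tensor PCA the maximizer under infinite Gaussian smoothing is a normalized partial trace of the input. Their main theorem states that if $\tau\ge Cn^{3/4}\log n$, then $O(\log\log n)$ power iterations from this point reach correlation $0.8$ with the signal. To make the iterations independent of each other, they inject additional Gaussian noise.

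The two halves of this algorithm have very different costs. The initialization touches only $O(n^2)$ entries, while each iteration touches all $n^3$. We keep the first half and replace the second.

\subsection{Tensor PCA}

In the model of Montanari and Richard~\cite{MR}, the input is $\bm T=\tau\bm v^{\otimes3}+\bm A$, where $\bm v$ is an unknown unit vector and $\bm A$ has independent standard Gaussian entries. Hopkins, Shi and Steurer~\cite{HSS} gave polynomial time algorithms for $\tau=\tilde\Omega(n^{3/4})$. Hopkins, Schramm, Shi and Steurer~\cite{HSSS} reduced the time to $O(n^3)$ using a partial trace matrix, and Donoho and Feldman~\cite{DF} found the sharp thresholds of these spectral methods. Weaker signals can be handled by spending more time~\cite{WEM,Li}, but the exponent $3/4$ is believed to be optimal for polynomial time~\cite{KWB}. Recently Khoury~\cite{Khoury} showed that, for $\tau$ between $Cn^{3/4}$ and nearly $n$, the optimal number of vector contractions $\bm T(\bm x,\bm y,:)$ is $\Theta(n^4/\tau^4)$. A contraction may involve every entry, and the running time given there is again $O(n^3)$.

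The closest results that avoid reading the input come from noisy tensor completion~\cite{XYZ,CLPC}. They assume that $\bm v$ is incoherent, and they succeed from a random fraction $p$ of the entries when $\tau\sqrt p=\tilde\Omega(n^{3/4})$. This amounts to $\tilde O(n^{9/2}/\tau^2)$ entries. Adaptive and structured sampling schemes~\cite{KS,LMSZ} reach nearly linear sample size when the noise is absent or small, whereas our interest is in noise that is polynomially larger than the entries of the signal. Song, Woodruff and Zhang~\cite{SWZ} accelerate the power method for orthogonal tensor decomposition by importance sampling. They start from random vectors, and from such a start the power method is only known to solve tensor PCA when $\tau=\tilde\Omega(n)$. Table~\ref{table:comparison} summarizes the situation.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Method & Bound on $\tau$ & Time & Space\\ \hline
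{\bf Block power iteration (this paper)} & $\Omega(n^{3/4})$ & $O(n^9/\tau^8+n^4/\tau^2)$ & $O(n)$\\ \hline
Homotopy with noise injection \cite{ADGM} & $\Omega(n^{3/4}\log n)$ & $\tilde O(n^3)$ & $\tilde O(n)$\\ \hline
Partial trace matrix \cite{HSSS,DF,Khoury} & $\Omega(n^{3/4})$ & $O(n^3)$ & $O(n^2)$\\ \hline
Completion, incoherent $\bm v$ only \cite{XYZ,CLPC} & $\tilde\Omega(n^{3/4})$ & reads $\tilde O(n^{9/2}/\tau^2)$ entries & --\\ \hline
Power method, random start \cite{MR} & $\tilde\Omega(n)$ & $\tilde O(n^3)$ & $O(n)$\\ \hline
Lower bound, all algorithms (this paper) & any & $\Omega(n^4/\tau^2)$ & --\\ \hline
\end{tabular}
\caption{Recovery to constant accuracy for $\tau\le n^{3/2}$. Space means working memory.}
\label{table:comparison}
\end{table}

\subsection{Contributions}

Our main result improves the running time for all $\tau\gg n^{3/4}$.

\begin{theorem}[informal]
For every unit vector $\bm v$ and all $Cn^{3/4}\le\tau\le n^{3/2}$, tensor PCA can be solved to squared error $\eps$ in time $O(n^9/\tau^8+n^4/(\eps\tau^2))$ and space $O(n)$.
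\end{theorem}

Thus, for constant $\eps$, a signal that is $K\le n^{1/12}$ times the threshold saves a factor of $K^8$, where uniform sampling saves $K^2$. At the signal strength $n^{3/4}\log n$ assumed in~\cite{ADGM}, the time is already $O(n^3/\log^8n)$. It is $O(n^{2.6})$ at $\tau=n^{0.8}$, $O(n^{7/3})$ at $\tau=n^{5/6}$, and $O(n^2)$ at $\tau=n$. At $\tau=n^{3/2}$ it reaches the size of the output. Compared with~\cite{ADGM}, we also remove the logarithm from the signal requirement, dispense with noise injection, and allow sub-Gaussian noise. We do not lower the threshold $n^{3/4}$, and at $\tau=\Theta(n^{3/4})$ our time is linear, as in~\cite{HSSS}.

Each of the two terms in the running time has a corresponding lower bound.

\begin{theorem}[informal]
Every algorithm, however adaptive, must read $\Omega(n^4/(\eps\tau^2))$ entries. Hence our running time is optimal up to a constant factor when $\tau\ge n^{5/6}$. For smaller $\tau$, estimators of polylogarithmic degree need $\tilde\Omega(n^9/\tau^8)$ entries, even if they may choose these entries after seeing the homotopy initialization.
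\end{theorem}

The main new idea is a schedule of block shapes that moves the small correlation of the initial point onto ever smaller supports without losing it. Several ingredients are borrowed. The partial trace is from~\cite{ADGM,HSSS}, and it plays a role similar to the degree-one queries that Kim and Chung~\cite{KC} use for noisy XOR equations. Sampling by squared magnitudes goes back to~\cite{FKV}, and was used for the power method in~\cite{SWZ}. Giving each iteration its own entries is a form of sample splitting, as in~\cite{JNS}. For very strong signals we sum only part of the trace, as Khoury~\cite{Khoury} does for a random spike. The low-degree bound builds on the cumulant method of Schramm and Wein~\cite{SW}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and the model, and collects the facts about the noise that we need.

\subsection{Tensors and Blocks}

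We write $\bm T(\bm x,\bm y,:)$ for the vector whose $k$-th coordinate is $\sum_{i,j}T_{ijk}x_iy_j$, and $\bm T_{ii:}$ for the vector $(T_{iik})_k$. For $S\subseteq[n]$, the vector $\bm x_S$ agrees with $\bm x$ on $S$ and is zero elsewhere. If $\bm x$ and $\bm y$ are supported on $S'$ and $S''$, then $\bm T(\bm x,\bm y,:)_S$ depends only on the block $S'\times S''\times S$. We let $\unit(\bm x)=\bm x/\|\bm x\|$, with the convention $0/0=0$ throughout. By the triangle inequality, for a unit vector $\bm v$ and $\beta>0$,
\begin{equation}\label{eq:normalize}
\|\unit(\beta\bm v+\bm e)-\bm v\|\le 2\|\bm e\|/\beta .
\end{equation}
We always assume that $n$ exceeds a large absolute constant. A probability is \emph{negligible} if it is $n^{-\omega(1)}$, uniformly in all other parameters.

\subsection{The Problem and the Model of Computation}

Call a random variable $g$ \emph{sub-Gaussian} if $\E e^{sg}\le e^{s^2/2}$ for all real $s$. Standard Gaussians are an example.

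\begin{definition}[Tensor PCA]\label{def:pca}
The input is a number $\tau>0$ and a tensor $\bm T=\tau_*\bm v^{\otimes3}+\bm A$. Here $\tau_*\ge\tau$ is unknown, $\bm v\in\R^n$ is any unit vector, and the entries of $\bm A$ are independent and sub-Gaussian. The goal is to find $\bm x$ with $\|\bm x-\bm v\|^2\le\eps$.
\end{definition}

For unit $\bm x$, the criterion $\inner{\bm x,\bm v}\ge0.8$ of~\cite{ADGM} is the case $\eps=0.4$. We charge unit time for reading an entry, for an operation on real numbers, and for drawing a uniform number from $[0,1)$. Space is counted in real numbers. We write $\lambda=\tau/\sqrt n$ and $\lambda_*=\tau_*/\sqrt n$.

\subsection{The Initial Point and the Noise}

The homotopy initialization of~\cite{ADGM} is the direction of the sum of the three partial traces of $\bm T$. One of the three is enough for us:
\begin{equation}\label{eq:z}
\bm z=\frac1{\sqrt n}\sum_{i=1}^n\bm T_{ii:}=\lambda_*\bm v+\bm g .
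\end{equation}
A linear combination of independent sub-Gaussian variables, with a coefficient vector of norm at most one, is sub-Gaussian. So $\bm g$ has independent sub-Gaussian coordinates.

Call a coordinate $j$ \emph{light} if $v_j^2\le n^{-1/3}$, and \emph{heavy} otherwise.

\begin{lemma}[Typical Noise]\label{lem:noise}
A vector with at most $N$ independent sub-Gaussian coordinates has squared norm at most $6N$, except with probability $e^{-N}$. Moreover, the following hold except with negligible probability.
\begin{enumerate}
\item[(a)] A given vector $\bm g\in\R^n$ with independent sub-Gaussian coordinates satisfies $\|\bm g\|^2\le6n$, $\|\bm g\|_\infty\le\log n$, and $\sum_{j\text{ light},\,|g_j|>3}v_j^2\le1/4$.
\item[(b)] $\|\bm A(\bm x,\bm y,:)\|\le10\sqrt n$ for all $\bm x,\bm y$ of norm at most one.
\end{enumerate}
\end{lemma}

These estimates are standard, and we prove them in Appendix~\ref{app:prelim}.

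\section{Tensor PCA by Block Power Iteration}\label{sec:alg}

In this section we describe our algorithm and prove the main theorem from five lemmas. The proofs of the lemmas are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $Cn^{3/4}\le\tau\le n^{3/2}$ and $Cn/\tau^2\le\eps\le1/2$. On every instance of Definition~\ref{def:pca}, the algorithm finds a unit vector $\bm x$ with $\|\bm x-\bm v\|^2\le\eps$ with probability at least $1-e^{-10/\eps}-n^{-\omega(1)}$. It always uses space $O(n)$ and time
\[
O\!\left(\frac{n^9}{\tau^8}+\frac{n^4}{\eps\tau^2}\right).
\]
\end{theorem}

In particular, taking $\eps=1/\log^2n$ makes the failure probability negligible. Except for very strong signals, which we treat in Section~\ref{sec:strong}, we use Algorithm~\ref{algo:block}. It picks disjoint sets $S_1,\dots,S_R$, where $S_t$ has about $p_tn$ coordinates, and it computes the $t$-th iterate only on $S_t$. No two iterations share an entry, so each one sees fresh noise.

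\begin{algorithm}[h]
\KwIn{Tensor $\bm T$, fractions $p_1,\dots,p_R$ with sum at most $1/2$;}
\KwOut{Estimate of $\bm v$;}
Compute $\bm z$ as in \eqref{eq:z}, and let $\omega_j=nz_j^2/\|\bm z\|^2$\;
Define $\pi_{tj}=p_t$ for $t\le2$, and $\pi_{tj}=p_t+\min\{p_t\omega_j,\frac1{2R}\}$ for $t\ge3$\;
For each $j$, draw $\xi_j$ uniformly from $[0,1)$, and put $j$ in $S_t$ if $\sum_{l<t}\pi_{lj}\le\xi_j<\sum_{l\le t}\pi_{lj}$\;
Replace each $S_t$ with $|S_t|>4p_tn$ by the empty set\;
$\bm x^1=\unit(\bm z_{S_1})$, \ $\bm x^2=\unit(\bm z_{S_2})$\;
\For{$t=3$ \KwTo $R$}{
$\bm x^t=\unit\big(\bm T(\bm x^{t-2},\bm x^{t-1},:)_{S_t}\big)$\;
}
$\bm x^H=\unit(\bm z_H)$, where $H$ indexes the $\lceil n^{1/3}\rceil$ largest values of $|z_j|$\;
\Return $\unit\big(\bm T(\bm x^R,\bm x^R,:)+\bm T(\bm x^H,\bm x^H,:)\big)$\;
\caption{Block Power Iteration}
\label{algo:block}
\end{algorithm}

The probabilities $\pi_{tj}$ can be computed as they are needed. So for $R\le\log_2n$ the algorithm uses space $O(n)$ and time
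\begin{equation}\label{eq:time}
O(n^2+n^3\cdot\mathrm{cost}),\qquad\text{where}\quad \mathrm{cost}=p_R^2+\sum_{t=3}^Rp_{t-2}\,p_{t-1}\,p_t .
\end{equation}

Call a set $S$ \emph{$p$-good} if $|S|\le4pn$ and $\|\bm v_S\|^2\ge p/8$. The next lemma describes one iteration on a good set. From now on $\kappa=2^{-15}$.

\begin{lemma}[One Step]\label{lem:step}
Let $S$ be a fixed $p$-good set, let $\beta\ge\sqrt{ns}>0$, and let $\bm g$ have independent sub-Gaussian coordinates. Except with probability $2\exp(-np\min\{1,s\}/64)$,
\[
\inner{\unit(\beta\bm v_S+\bm g_S),\bm v}\ge\sqrt{\kappa p\min\{1,s\}} .
\]
\end{lemma}

If $u_t$ denotes a lower bound on $\lambda\inner{\bm x^t,\bm v}^2$, the lemma lets us take $u_t=\kappa\lambda p_t\min\{1,u_{t-2}u_{t-1}\}$. This leads to the following deterministic condition on the fractions $p_t$.

\begin{condition}[Admissible Schedule]\label{cond}
The positive numbers $(p_t,u_t)_{t\le R}$ satisfy $3\le R\le\log_2n$, $\sum_tp_t\le1/2$, $\min\{p_1,p_2\}\ge n^{-0.3}$, and
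\[
\lambda n^{-0.9}\le u_t\le\kappa\lambda p_t\min\{1,s_t\}\qquad\text{for all }t,
\]
where $s_1=s_2=\lambda^2/n$ and $s_t=u_{t-2}u_{t-1}$ for $t\ge3$.
\end{condition}

\subsection{Block Sampling Procedure}

We make no incoherence assumption on $\bm v$, and we cannot afford to rotate the tensor. A small uniformly random set may therefore miss the support of $\bm v$. It is enough, however, to include each coordinate with a probability that dominates $v_j^2$.

\begin{lemma}[Sampling]\label{lem:sample}
Let $S$ contain each $j$ independently with probability $\pi_j$, where $\sum_j\pi_j\le2pn$. Suppose there is a set $G$ with $\|\bm v_G\|^2\ge1/4$ such that $\pi_j\ge p$ and $\pi_j\ge\min\{1,Lv_j^2\}$ for all $j\in G$. Then $S$ is $p$-good except with probability $e^{-L/32}+e^{-2pn/3}$.
\end{lemma}

The initial point supplies such probabilities. Although $\bm z$ may be almost orthogonal to $\bm v$, the weights $1+\omega_j$ are at least a constant times $\min\{\lambda^2,n\}v_j^2$ on most of the mass of $\bm v$. This handles the light coordinates. If most of the mass is on heavy coordinates, it may be impossible to share it among disjoint sets. But then those coordinates stand out in $\bm z$, and $\bm x^H$ is already well correlated with $\bm v$.

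\begin{lemma}[Correctness]\label{lem:correct}
Suppose $\lambda\ge n^{1/4}$ and Condition~\ref{cond} holds. Then the output of Algorithm~\ref{algo:block} satisfies $\|\bm x-\bm v\|\le40/u_R$, except with probability $\delta+n^{-\omega(1)}$, where
\[
\delta=\sum_{t=3}^R\exp\big(-p_t\min\{\lambda^2,n\}/1000\big).
\]
\end{lemma}

\subsection{Choosing the Block Sizes}

We first explain the schedule informally, ignoring constants. The initial point has $u_1=u_2=u$, where $u=\min\{\lambda^3/n,1\}$, on supports of linear size. We cannot afford a third large set. So we compute $\bm x^3$ on a thin set, and accept a much smaller value $u_3=w$. This takes $p_3=w/(\lambda u^2)$. The weak iterate is still useful: together with a strong one, it restores the value $u$ on a set of fraction $1/(\lambda w)$, and it can do so twice. Once $w$ is a large multiple of $1/\lambda$, we have returned to the original correlation on \emph{smaller} supports.

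Now we can afford a thicker thin set, and so $w$ can grow geometrically. Any three consecutive sets consist of one thin set and two others, so an iteration costs
\[
\frac{w}{\lambda u^2}\cdot\frac1{(\lambda w)^2}=\frac1{\lambda^3u^2w}.
\]
The sum of these costs is dominated by the first, which is $1/(\lambda u)^2\le n^2/\lambda^8+1/\lambda^2$. After $w$ catches up with $u$, the blocks are cubes and the correlation itself grows. The next lemma makes this precise. Let $C_1=160^2$.

\begin{lemma}[Schedule]\label{lem:schedule}
Assume the hypotheses of Theorem~\ref{thm:main} with $C$ large enough, and assume $\eps\tau^2<C_1n^2$. There is an explicit schedule that satisfies Condition~\ref{cond} and has
\[
u_R\ge\frac{40}{\sqrt\eps},\qquad \mathrm{cost}=O\!\left(\frac{n^2}{\lambda^8}+\frac1{\eps\lambda^2}\right),\qquad \delta\le e^{-10/\eps}+n^{-\omega(1)} .
\]
\end{lemma}

\subsection{Very Strong Signals}\label{sec:strong}

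When $\eps\tau^2\gg n^2$, even the initialization is too expensive. In this regime a part of the trace is already an accurate estimate. We choose the part by looking at the diagonal of the tensor.

\begin{algorithm}[h]
\KwIn{Tensor $\bm T$, numbers $\tau,\eps$ with $p=C_1n^2/(\eps\tau^2)\le1$;}
\KwOut{Estimate of $\bm v$;}
Let $\omega_j=n|T_{jjj}|^{2/3}/\sum_i|T_{iii}|^{2/3}$\;
Put each $j$ in $S$ independently with probability $\min\{1,p(1+\omega_j)\}$\;
If $|S|>4pn$, replace $S$ by the empty set\;
\Return $\unit\big(\sum_{i\in S}\bm T_{ii:}\big)$\;
\caption{Subsampled Homotopy Initialization}
\label{algo:trace}
\end{algorithm}

\begin{lemma}\label{lem:strong}
Suppose $\tau\le n^{3/2}$, $\eps\le1/2$ and $\eps\tau^2\ge C_1n^2$. Algorithm~\ref{algo:trace} uses time $O(n^4/(\eps\tau^2))$ and space $O(n)$. Its output satisfies $\|\bm x-\bm v\|^2\le\eps$ except with probability $e^{-10/\eps}+n^{-\omega(1)}$.
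\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps\tau^2\ge C_1n^2$, apply Lemma~\ref{lem:strong}. Otherwise run Algorithm~\ref{algo:block} with the schedule of Lemma~\ref{lem:schedule}. Lemma~\ref{lem:correct} gives the accuracy and the failure probability. By \eqref{eq:time} and $\lambda=\tau/\sqrt n$, the time is $O(n^2+n^9/\tau^8+n^4/(\eps\tau^2))$, and in this case $n^2<C_1n^4/(\eps\tau^2)$.
\end{proof}

\begin{remark}[Higher odd orders]
For a tensor of fixed odd order $k$, take the trace over $(k-3)/2$ pairs of modes and divide by $n^{(k-3)/4}$. The result is an instance of Definition~\ref{def:pca} with signal strength $\tau/n^{(k-3)/4}$, and each of its entries can be computed in time $O(n^{(k-3)/2})$. For constant $\eps$ and $Cn^{k/4}\le\tau\le n^{(k+3)/4}$, Theorem~\ref{thm:main} therefore gives time $O(n^{(5k+3)/2}/\tau^8+n^{k+1}/\tau^2)$.
\end{remark}

\section{Characterizing the Optimal Running Time}\label{sec:lower}

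The two terms in Theorem~\ref{thm:main} have different origins. In this section we show that the second is forced by information theory, and we give evidence that the first is forced by computation. Here the noise is standard Gaussian and $\tau_*=\tau$. The proofs are in Appendix~\ref{app:lower}.

\subsection{A Lower Bound for All Algorithms}

When $\bm v$ is flat, one entry carries $O(\tau^2/n^3)$ bits of information, and there are $\Omega(n)$ bits to learn. An argument in the style of Fano's inequality turns this into the following bound.

\begin{theorem}\label{thm:info}
Let $\tau>0$ and $0<\eps\le1/2$. Suppose a randomized adaptive algorithm reads at most $q$ entries, and for every unit vector $\bm v$ its output satisfies $\|\bm x-\bm v\|^2\le\eps$ with probability at least $1/2$. Then $q\ge n^4/(200\,\eps\tau^2)$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the time complexity of tensor PCA is $\Theta(n^4/(\eps\tau^2))$ whenever $n^{5/6}\le\tau\le n^{3/2}$ and $Cn/\tau^2\le\eps\le1/2$. Since there are only $n^3$ entries, it also shows that the restriction $\eps=\Omega(n/\tau^2)$ is necessary.

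\subsection{A Lower Bound for Low-Degree Estimators}

Now let $\bm v$ be uniform on $\{\pm1/\sqrt n\}^n$ and let $\tau\ll n^{5/6}$. Counting entries alone cannot give the bound $n^9/\tau^8$. Indeed, a principal subtensor of side $b=Kn^{3/2}/\tau$ has signal strength $K\sqrt b$. For a large constant $K$, exhaustive search solves this smaller instance~\cite{MR}, and one contraction, which reads $nb^2=O(n^4/\tau^2)$ entries, extends the solution to all coordinates. We therefore restrict the computation, using polynomial degree as the usual proxy for efficiency~\cite{KWB,SW}.

\begin{definition}
A \emph{$(q,D)$-estimator} first sees, free of charge, all entries of $\bm T$ with a repeated index. As an arbitrary measurable function of these and of its own randomness, it chooses a set $\Omega$ of at most $q$ other entries and a polynomial map $\bm f:\R^\Omega\to\R^n$ of degree at most $D$. It outputs $\bm f=\bm f(\bm T_\Omega)$.
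\end{definition}

The set $\Omega$ may have any shape, and Algorithm~\ref{algo:block} selects its entries in this way. The free entries already give correlation of order $\tau/n$, through the homotopy initialization. The next theorem says that with too few further entries, one cannot improve on this by more than a logarithm.

\begin{theorem}\label{thm:lowdeg}
There is an absolute constant $c>0$ with the following property. Suppose $D\ge1$, $\tau\ge n^{3/4}$, and
\[
\tau^6\le\frac{c\,n^5}{D^4\log^4n},\qquad q\le\frac{c}{D^8\log^4n}\cdot\frac{n^9}{\tau^8}.
\]
For $\bm v$ uniform on $\{\pm1/\sqrt n\}^n$, every $(q,D)$-estimator with $\E\|\bm f\|^2\le1$ has $\E\inner{\bm f,\bm v}\le2\tau(\log n)/n$.
\end{theorem}

The proof bounds the correlation by a sum over small connected hypergraphs whose edges lie in $\Omega$. We remove the tree-like parts of each hypergraph one edge at a time, and bound what remains by Cauchy--Schwarz. In the end, only the size of $\Omega$ matters.

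Theorem~\ref{thm:lowdeg} is a statement about this class of estimators. It suggests that the complexity of tensor PCA has a phase transition at $\tau=n^{5/6}$, but it does not rule out faster algorithms below that point which are fully adaptive or have high degree.

\begin{thebibliography}{99}\small
\bibitem{ADGM} A.~Anandkumar, Y.~Deng, R.~Ge, and H.~Mobahi. Homotopy analysis for tensor PCA. In \emph{COLT}, 2017. arXiv:1610.09322.
\bibitem{MR} A.~Montanari and E.~Richard. A statistical model for tensor PCA. In \emph{NIPS}, 2014.
\bibitem{HSS} S.~B. Hopkins, J.~Shi, and D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. In \emph{COLT}, 2015.
\bibitem{HSSS} S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In \emph{STOC}, 2016.
\bibitem{DF} D.~L. Donoho and M.~J. Feldman. Sharp recovery thresholds of tensor PCA spectral algorithms. In \emph{NeurIPS}, 2023.
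\bibitem{WEM} A.~S. Wein, A.~El~Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. In \emph{FOCS}, 2019.
\bibitem{Li} Z.~Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.
\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{Khoury} M.~Khoury. Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.
\bibitem{XYZ} D.~Xia, M.~Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934.
\bibitem{CLPC} C.~Cai, G.~Li, H.~V. Poor, and Y.~Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
\bibitem{KS} A.~Krishnamurthy and A.~Singh. Low-rank matrix and tensor completion via adaptive sampling. In \emph{NIPS}, 2013.
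\bibitem{LMSZ} H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
\bibitem{SWZ} Z.~Song, D.~P. Woodruff, and H.~Zhang. Sublinear time orthogonal tensor decomposition. In \emph{NIPS}, 2016.
\bibitem{KC} D.~Kim and H.~W. Chung. Binary classification with XOR queries: fundamental limits and an efficient algorithm. arXiv:2001.11775.
\bibitem{FKV} A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51(6), 2004.
\bibitem{JNS} P.~Jain, P.~Netrapalli, and S.~Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013.
\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50(3), 2022.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4), 1992.
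\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Omitted Proof in Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
A sub-Gaussian variable has $\Pr[\pm g\ge t]\le e^{-t^2/2}$. If $Z$ is an independent standard Gaussian, then $\E e^{g^2/4}=\E e^{gZ/\sqrt2}\le\E e^{Z^2/4}=\sqrt2$. So the first statement fails with probability at most $2^{N/2}e^{-3N/2}\le e^{-N}$.

The first two bounds in (a) follow at once. The sum in the third has mean at most $2e^{-9/2}<0.05$. Since $\sum_{j\text{ light}}v_j^4\le n^{-1/3}$, Hoeffding's inequality shows that it exceeds $1/4$ with probability $e^{-\Omega(n^{1/3})}$.

For (b), take a $1/6$-net of the sphere with at most $13^n$ points. The maximum of the trilinear form of $\bm A$ over unit vectors is at most twice its maximum absolute value over the net. The latter exceeds $5\sqrt n$ with probability at most $2\cdot13^{3n}e^{-25n/2}\le e^{-n}$.
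\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $a=\|\bm v_S\|$ and $\bm y=\beta\bm v_S+\bm g_S$. We have $\inner{\bm g,\bm v_S}\ge-\beta a^2/2$ except with probability $e^{-\beta^2a^2/8}\le e^{-nsp/64}$. By Lemma~\ref{lem:noise}, $\|\bm g_S\|^2\le24pn$ except with probability $e^{-4pn}$. On these two events, $\inner{\bm y,\bm v}\ge\beta a^2/2>0$ and $\|\bm y\|\le2\max\{\beta a,\sqrt{24pn}\}$. Therefore
\[
\inner{\unit(\bm y),\bm v}^2\ge\min\left\{\frac{a^2}{16},\frac{\beta^2a^4}{384pn}\right\}\ge\min\left\{\frac p{128},\frac{sp}{24576}\right\}\ge\kappa p\min\{1,s\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By the Chernoff bound, $|S|>4pn$ has probability at most $e^{-2pn/3}$. Let $X=\sum_{j\in G}\mathbf 1\{j\in S\}v_j^2/\pi_j$, so that $\E X\ge1/4$. Each summand either lies in $[0,1/L]$ or is a constant, and a constant can be split into pieces in $[0,1/L]$. The Chernoff bound gives $X\ge1/8$ except with probability $e^{-L/32}$. Finally, $\|\bm v_S\|^2\ge pX$.
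\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We will show that, except with probability $\delta+n^{-\omega(1)}$,
\begin{equation}\label{eq:goal}
\inner{\bm x^R,\bm v}^2+\inner{\bm x^H,\bm v}^2\ge u_R/\lambda .
\end{equation}
This suffices. The vector normalized in the last line of the algorithm is then $\beta\bm v+\bm e$ with $\beta\ge\tau u_R/\lambda=\sqrt n\,u_R$. Lemma~\ref{lem:noise}(b) gives $\|\bm e\|\le20\sqrt n$, and \eqref{eq:normalize} finishes the proof.

Let $\bm g$ be the noise in \eqref{eq:z}, and let $V$ be the set of heavy coordinates.

\paragraph{Case 1: $\|\bm v_V\|^2\ge1/2$.}
Suppose $\bm g$ satisfies Lemma~\ref{lem:noise}(a). We have $|V|\le n^{1/3}\le|H|$, so $\|\bm g_V\|$ and $\|\bm g_H\|$ are at most $\eta=\sqrt{|H|}\log n=o(\lambda)$. By the choice of $H$,
\[
\lambda_*\inner{\bm x^H,\bm v}\ge\|\bm z_H\|-\eta\ge\|\bm z_V\|-\eta\ge\lambda_*/\sqrt2-2\eta\ge\lambda_*/2 .
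\]
Since $u_R/\lambda\le\kappa<1/4$, this gives \eqref{eq:goal}.

\paragraph{Case 2: $\|\bm v_V\|^2<1/2$.}
Condition~\ref{cond} implies
\begin{equation}\label{eq:large}
np_t\min\{1,s_t\}\ge n^{0.1}\qquad\text{for all }t .
\end{equation}
We first show that each $S_t$, as drawn in line 3, is $p_t$-good. In that event line 4 changes nothing.

For $t\le2$, apply Lemma~\ref{lem:sample} with $G$ the set of light coordinates and $L=p_tn^{1/3}\ge n^{1/30}$. The failure probability is negligible.

For $t\ge3$, condition on a value of $\bm g$ that satisfies Lemma~\ref{lem:noise}(a). Let $G$ be the set of light $j$ with $|g_j|\le3$, so that $\|\bm v_G\|^2\ge1/4$. We have $\|\bm z\|^2\le2\lambda_*^2+12n$, and $\lambda_*^2v_j^2\le2(9+z_j^2)$ for $j\in G$. With $m=\min\{\lambda^2,n\}$, this gives
\[
1+\omega_j\ge\frac{n(9+z_j^2)}{2\lambda_*^2+12n}\ge\frac{n\lambda_*^2v_j^2}{4\lambda_*^2+24n}\ge\frac{m v_j^2}{28}\qquad(j\in G).
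\]
Since the coordinates in $G$ are light, they satisfy
\[
\pi_{tj}\ge\min\left\{p_t(1+\omega_j),\frac1{2R}\right\}\ge Lv_j^2,\qquad\text{where}\quad L=\min\left\{\frac{p_tm}{28},\frac{n^{1/3}}{2R}\right\}.
\]
Also $\pi_{tj}\ge p_t$ and $\sum_j\pi_{tj}\le2p_tn$. By Lemma~\ref{lem:sample}, \eqref{eq:large} and a union bound, all the sets are good except with probability $\delta+n^{-\omega(1)}$.

Next we show by induction that $\inner{\bm x^t,\bm v}\ge\sqrt{u_t/\lambda}$, losing a negligible probability at each step. The sets $S_1,S_2$ depend only on the numbers $\xi_j$, so they are independent of $\bm g$. For $t\le2$ the claim thus follows from Lemma~\ref{lem:step} with $\beta=\lambda_*\ge\sqrt{ns_t}$.

Now let $t\ge3$. Condition on the numbers $\xi_j$ and all entries $T_{iij}$, which determine the sets. The sets are disjoint, so the blocks $S_{l-2}\times S_{l-1}\times S_l$ are pairwise disjoint and contain no triple $(i,i,j)$. Condition also on the blocks with $l<t$. This fixes $\bm x^{t-2}$ and $\bm x^{t-1}$, and leaves the law of the noise in the $t$-th block unchanged. Therefore
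\[
\bm T(\bm x^{t-2},\bm x^{t-1},:)_{S_t}=\beta\bm v_{S_t}+\bm g'_{S_t},
\]
where the coordinates of $\bm g'$ in $S_t$ are independent and sub-Gaussian. By the induction hypothesis,
\[
\beta=\tau_*\inner{\bm x^{t-2},\bm v}\inner{\bm x^{t-1},\bm v}\ge\frac\tau\lambda\sqrt{u_{t-2}u_{t-1}}=\sqrt{ns_t}.
\]
Lemma~\ref{lem:step} gives $\inner{\bm x^t,\bm v}\ge\sqrt{\kappa p_t\min\{1,s_t\}}\ge\sqrt{u_t/\lambda}$, and its failure probability is negligible by \eqref{eq:large}. The case $t=R$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Let $\gamma=40/\sqrt\eps$ and $W=40/\kappa$. The hypotheses give
\begin{equation}\label{eq:range}
\lambda^4\ge C^4n,\qquad \frac{40}{\sqrt{C_1n}}\le\frac\gamma\lambda\le\frac{40}{\sqrt C}.
\end{equation}

\paragraph{Case 1: $\lambda\ge n^{0.45}$.}
Three sets are enough. Let $p=\gamma/(\kappa\lambda)$, $R=3$, and
\[
p_1=p_2=\sqrt p,\qquad p_3=p,\qquad u_1=u_2=\kappa\lambda\sqrt p\,\min\{1,\lambda^2/n\},\qquad u_3=\gamma .
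\]
By \eqref{eq:range}, $p=\Omega(n^{-1/2})$, so $p_1\ge n^{-0.3}$, and $\sum_tp_t\le1/2$ for large $C$. We have $u_1\ge\sqrt{\kappa\gamma\lambda}\,n^{-0.1}\ge1$, so $u_3=\kappa\lambda p_3\min\{1,s_3\}$. Moreover $u_1/\lambda=\Omega(n^{-0.35})$ and $u_3/\lambda=\Omega(n^{-1/2})$. Thus Condition~\ref{cond} holds. The cost is $2p^2=O(1/(\eps\lambda^2))$. Finally $p\min\{\lambda^2,n\}=\Omega(n^{0.4})$, so $\delta$ is negligible.

\paragraph{Case 2: $\lambda<n^{0.45}$.}
Define
\[
u=\min\left\{\frac{\kappa\lambda^3}{8n},\frac1\gamma\right\},\qquad w_t=\frac{2^tW}\lambda,\qquad U_t=\max\{u,w_t\},\qquad
u_t=\begin{cases}w_t&\text{if }3\mid t,\\ U_t&\text{otherwise.}\end{cases}
\]
Let $R$ be the first $t$ with $w_t\ge\gamma$, so that $u_R\ge\gamma$. Set
\[
p_1=p_2=\frac18,\qquad p_t=\frac{u_t}{\kappa\lambda\min\{1,s_t\}}\quad(3\le t\le R).
\]

\emph{Admissibility.} For large $C$, \eqref{eq:range} gives $w_2\le u<1$. Hence $u_1=u_2=u$, $R\ge3$ and $w_R<2\gamma$. It follows that $2^R<2\gamma\lambda/W\le\lambda^2\le n$. The upper bounds on $u_t$ in Condition~\ref{cond} hold by construction. The lower bounds hold because $u_t\ge1/\lambda\ge\lambda n^{-0.9}$.

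It remains to bound $\sum_tp_t$. The sequences $w_t$ and $U_t$ are nondecreasing and at most double at each step. So for $t\ge3$ we have $s_t\in[U_t^2/8,U_t^2]$ if $3\mid t$, and $s_t\in[U_tw_t/8,U_tw_t]$ otherwise. Consequently
\begin{equation}\label{eq:sizes}
r_t\le\kappa\lambda p_t\le8r_t,\qquad\text{where}\quad
r_t=\begin{cases}
w_t&\text{if }w_t\ge1,\\
w_t/U_t^2&\text{if }w_t<1\text{ and }3\mid t,\\
1/w_t&\text{if }w_t<1\text{ and }3\nmid t.
\end{cases}
\end{equation}
In all three cases $r_t\le w_t+1/w_t$. The inequality $w_2\le1/\gamma$ says that $4\gamma/\lambda\le1/W$. Summing two geometric series,
\[
\sum_{t=3}^Rp_t\le\frac8{\kappa\lambda}\left(4\gamma+\frac\lambda{4W}\right)\le\frac{10}{\kappa W}=\frac14 .
\]
So Condition~\ref{cond} holds.

\emph{Cost.} Note that $p_t=O(1/(\lambda w_t))$ also for $t\le2$. Consider the product $p_{t-2}p_{t-1}p_t$. If $w_t<1$, exactly one of the three indices is divisible by $3$. By \eqref{eq:sizes}, its factor is $O(w_t/(\lambda u^2))$, and the other two factors are $O(1/(\lambda w_t))$. If $w_t\ge1$, then $w_{t-2}\ge1/4$, and all three factors are $O(w_t/\lambda)$. Also $p_R=O(\gamma/\lambda)$. Using $\gamma\le\lambda$,
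\[
\mathrm{cost}=O\!\left(\frac{\gamma^2}{\lambda^2}+\sum_{t=3}^R\Big(\frac1{\lambda^3u^2w_t}+\frac{w_t^3}{\lambda^3}\Big)\right)
=O\!\left(\frac{\gamma^2}{\lambda^2}+\frac1{\lambda^2u^2}\right)
=O\!\left(\frac1{\eps\lambda^2}+\frac{n^2}{\lambda^8}\right).
\]

\emph{Failure probability.} Here $\min\{\lambda^2,n\}=\lambda^2$, and $p_t\lambda^2\ge\lambda r_t$ by \eqref{eq:sizes}. The terms of $\delta$ with $r_t\ge1$ are therefore negligible. If $r_t<1$, then $3\mid t$ and $w_t<u$, so
\[
p_t\lambda^2\ge\lambda w_t/u^2\ge2^t\gamma^2=1600\cdot2^t/\eps .
\]
These terms sum to at most $\sum_{t\ge3}\exp(-1.6\cdot2^t/\eps)\le e^{-10/\eps}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
Since $\tau\le n^{3/2}$, we have $pn\ge p\tau^{2/3}\ge C_1/\eps$. In particular the time is $O(n+pn^2)=O(n^4/(\eps\tau^2))$. The space is clearly $O(n)$.

Write $d_j=T_{jjj}=\tau_*v_j^3+g_j$, and condition on a value of $\bm g$ that satisfies Lemma~\ref{lem:noise}(a). Let $G$ consist of the heavy coordinates and those with $|g_j|\le3$, so that $\|\bm v_G\|^2\ge3/4$. The hypotheses imply $\tau\ge n$, so a heavy coordinate has $\tau_*|v_j|^3\ge\sqrt n\ge2|g_j|$. Thus every $j\in G$ has $\tau_*|v_j|^3\le2|d_j|+6$, and hence $\tau_*^{2/3}v_j^2\le2(2+|d_j|^{2/3})$. By H\"older's inequality,
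\[
\sum_i|d_i|^{2/3}\le\tau_*^{2/3}+n^{2/3}\|\bm g\|^{2/3}\le\tau_*^{2/3}+2n .
\]
For $j\in G$ we obtain
\[
1+\omega_j\ge\frac{n(2+|d_j|^{2/3})}{\tau_*^{2/3}+2n}\ge\frac{\min\{n,\tau_*^{2/3}\}\,v_j^2}6\ge\frac{\tau^{2/3}v_j^2}6 .
\]
Lemma~\ref{lem:sample} with $L=p\tau^{2/3}/6\ge C_1/(6\eps)$ shows that $S$ is $p$-good except with probability $e^{-10/\eps}$.

Condition also on a good set $S$. Then
\[
\sum_{i\in S}\bm T_{ii:}=\tau_*\|\bm v_S\|^2\bm v+\bm g_S+\bm e,\qquad e_k=\sum_{i\in S\setminus\{k\}}A_{iik}.
\]
The variables $e_k/\sqrt{4pn}$ involve no diagonal entries, so they are independent and sub-Gaussian. Except with negligible probability, $\|\bm g_S+\bm e\|\le\sqrt{6n}+n\sqrt{24p}\le10n\sqrt p$. By \eqref{eq:normalize}, the error is at most $160n/(\tau\sqrt p)=\sqrt\eps$.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
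Let $N=\lfloor n/2\rfloor$ and $a=\sqrt{2\eps}\le1$. Let $\bm v^0$ equal $\sqrt{(1-a^2)/N}$ on the first $N$ coordinates and zero elsewhere. For $\bm\sigma\in\{\pm1\}^N$, obtain the unit vector $\bm v^\sigma$ from $\bm v^0$ by placing $a\bm\sigma/\sqrt N$ on the next $N$ coordinates.

Draw $\bm\sigma$ uniformly. Let $P$ be the joint law of $\bm\sigma$ and the transcript of the algorithm, including its random choices, on the input $\tau(\bm v^\sigma)^{\otimes3}+\bm A$. Let $Q$ be the same law for the input $\tau(\bm v^0)^{\otimes3}+\bm A$. We may assume that no entry is read twice. The mean of each entry differs by at most $\tau aN^{-3/2}$ between the two inputs, so the chain rule gives
\[
\mathrm{KL}(P\|Q)\le\frac{q\tau^2a^2}{2N^3}=\frac{q\tau^2\eps}{N^3}.
\]

Let $\mathcal E$ be the event $\|\bm x-\bm v^\sigma\|^2\le\eps$, and let $\bm x'$ be the restriction of $\bm x$ to the second group of coordinates. On $\mathcal E$ we have $\|\bm x'-a\bm\sigma/\sqrt N\|\le a/\sqrt2$. Then $\bm x'\ne\bm 0$, and its angle with $\bm\sigma$ is at most $\pi/4$, so $\inner{\unit(\bm x'),\bm\sigma}\ge\sqrt{N/2}$. Under $Q$ the output is independent of $\bm\sigma$, and Hoeffding's inequality gives $Q(\mathcal E)\le e^{-N/4}$. By data processing,
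\[
\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2\ge\frac N8-\log2 .
\]
The two bounds give $q\ge(1-o(1))\,n^4/(128\,\eps\tau^2)$.
\end{proof}

For Theorem~\ref{thm:lowdeg} we need two known facts. Recall that the joint cumulant of $X_0,\dots,X_d$ is
\begin{equation}\label{eq:cum}
\cum(X_0,\dots,X_d)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\E\prod_{l\in B}X_l ,
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{0,\dots,d\}$. It vanishes if the variables split into two nonempty independent groups.

\begin{claim}[{\cite[Theorem 2.2]{SW}, written in terms of cumulants}]\label{clm:sw}
Let $x\in\R$ and $X\in\R^\Omega$ be bounded and jointly distributed. Let $Y=X+Z$, where $Z$ is an independent standard Gaussian vector. Every polynomial $f$ of degree at most $D$ satisfies
\[
\big(\E[f(Y)x]\big)^2\le\E[f(Y)^2]\cdot\sum_{d=0}^D\frac1{d!}\sum_{e_1,\dots,e_d\in\Omega}\cum(x,X_{e_1},\dots,X_{e_d})^2 .
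\]
\end{claim}

\begin{claim}[a form of Finner's inequality \cite{Finner}]\label{clm:cs}
Let $F_1,\dots,F_r$ be nonnegative functions, each of a subset of some variables ranging over $[n]$. If every variable is an argument of at least two of them, then the sum of $\prod_lF_l$ over all assignments is at most $\prod_l\|F_l\|_2$.
\end{claim}

To see Claim~\ref{clm:cs}, sum over one variable, using $\sum_j\prod_{l=1}^ka_l(j)\le\prod_{l=1}^k\|a_l\|_2$ for $k\ge2$. This replaces each function of that variable by its partial $\ell_2$ norm, and induction finishes the argument.

The main step is a counting lemma. A \emph{pattern of size $d$} is a connected hypergraph whose edges are one singleton, called the root, and $d$ ordered triples. The three vertices of a triple are distinct, and triples may repeat. The degree of a vertex counts the singleton as well. A vertex of degree one is a \emph{leaf}.

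\begin{lemma}\label{lem:count}
Let $\Omega\subseteq[n]^3$ have at most $q$ elements. Let $\theta>0$, $\Lambda=h\sqrt n\ge1$, and
\[
\rho=\max\{\theta^2\Lambda\sqrt q,\ \theta^2\Lambda^2n\}.
\]
Fix a pattern of size $d$ with $\ell$ leaves, and let $M$ be the number of maps from its vertices to $[n]$ that send every triple into $\Omega$. Then $\theta^{2d}h^\ell M\le nh\rho^d$.
\end{lemma}

\begin{proof}
Give each vertex $a$ a weight function $\phi_a:[n]\to\R_{\ge0}$, equal to $h$ for leaves and to $1$ otherwise. The quantity to be bounded is
\[
\Phi=\sum_{\iota}\ \prod_a\phi_a(\iota(a))\prod_{\text{triples }e}\theta^2\,\mathbf 1_\Omega(\iota(e)),
\]
where $\iota$ ranges over all maps from the vertices to $[n]$. We will shrink the pattern and update the weights without changing $\Phi$. We keep integers $k_a\ge0$ such that $\sum_ak_a$ plus the number of triples equals $d$, and
\begin{equation}\label{eq:invariant}
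\|\phi_a\|_\infty\le\rho^{k_a}\ \text{ for every vertex},\qquad\|\phi_a\|_2\le\Lambda\rho^{k_a}\ \text{ for every leaf}.
\end{equation}
At the start this holds with all $k_a=0$.

Suppose some triple contains two leaves $b$ and $b'$. By connectivity, its third vertex $a$ has degree at least two. Define
\[
\psi(i)=\theta^2\sum_{j,j'}\mathbf 1_\Omega(i,j,j')\,\phi_b(j)\,\phi_{b'}(j'),
\]
with the arguments of $\mathbf 1_\Omega$ permuted to match the order of the triple. Let $q_i$ be the number of elements of $\Omega$ that have $i$ in the position of $a$. Cauchy--Schwarz gives $\psi(i)\le\theta^2\sqrt{q_i}\,\Lambda^2\rho^{k_b+k_{b'}}$. Since $q_i\le n^2$ and $\sum_iq_i\le q$,
\[
\|\psi\|_\infty\le\rho^{k_b+k_{b'}+1},\qquad\|\psi\|_2\le\Lambda\rho^{k_b+k_{b'}+1}.
\]
Delete the triple together with $b$ and $b'$, replace $\phi_a$ by $\phi_a\psi$, and add $k_b+k_{b'}+1$ to $k_a$. The pattern stays connected and $\Phi$ is unchanged. Both bounds in \eqref{eq:invariant} now hold at $a$, which is the only vertex that can have become a leaf.

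Repeat this until no triple contains two leaves, and let $d'$ be the number of remaining triples. If $d'=0$, only the root vertex $a$ is left. It is a leaf, so $\Phi=\|\phi_a\|_1\le\sqrt n\,\Lambda\rho^d=nh\rho^d$.

If $d'\ge1$, the root vertex is not a leaf, and so there are at most $d'$ leaves. Bound the weight of each non-leaf by its maximum. Apply Claim~\ref{clm:cs} to the factors of the triples, the weights of the leaves, and the constant function $1$ at the root, which has norm $\sqrt n$. Every variable appears in at least two of these functions. Since $\Lambda\ge1$,
\[
\Phi\le\sqrt n\,(\theta^2\sqrt q)^{d'}\Lambda^{d'}\rho^{d-d'}\le\sqrt n\,\rho^d\le nh\rho^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Write $\bm v=\bm\sigma/\sqrt n$ and $\theta=\tau n^{-3/2}$. Then $T_e=\theta\sigma^e+A_e$, where $\sigma^{(i,j,k)}=\sigma_i\sigma_j\sigma_k$. Let $h=(\tau\log n)^2/n^2$. The hypotheses give $h\le1$ and $\Lambda=h\sqrt n\ge1$. With $c=1400^{-2}$, they also give
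\begin{equation}\label{eq:rho}
\rho=\max\left\{\frac{\tau^4\sqrt q\,\log^2n}{n^{9/2}},\ \frac{\tau^6\log^4n}{n^5}\right\}\le\frac1{1400D^4}.
\end{equation}

\emph{Conditioning on the free entries.} Each entry with a repeated index has mean $\theta\sigma_j$ for a single $j$, and each $j$ has $3n-2$ such entries. Let $Z_j$ be their sum. Given the free entries, the signs $\sigma_j$ are independent with means $b_j=\tanh(\theta Z_j)$. Except with negligible probability, all $j$ satisfy
\[
|b_j|\le\theta|Z_j|\le3\theta^2n+\tfrac12\theta\sqrt{3n}\log n\le\sqrt h .
\]
Condition on free entries with this property, and on the randomness of the estimator. This fixes $\Omega$ and the polynomial map $\bm f$, while the noise on $\Omega$ remains standard Gaussian and independent of $\bm\sigma$. Write $\E'$ for the conditional expectation, and take cumulants with respect to it. By Claim~\ref{clm:sw}, $(\E'[f_i\sigma_i])^2\le\Gamma_i\,\E'[f_i^2]$, where
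\[
\Gamma_i=b_i^2+\sum_{d=1}^D\frac{\theta^{2d}}{d!}\sum_{e_1,\dots,e_d\in\Omega}\cum(\sigma_i,\sigma^{e_1},\dots,\sigma^{e_d})^2 .
\]

\emph{Bounding the cumulants.} A cumulant in this sum vanishes unless the hypergraph with edges $\{i\},e_1,\dots,e_d$ is connected, and so forms a pattern. Suppose this pattern has $\ell$ leaves. In each product of moments in \eqref{eq:cum}, a leaf $j$ contributes the factor $b_j$, and all other factors are at most one in absolute value. The sum $\sum_{\mathcal P}(|\mathcal P|-1)!$ counts the ordered partitions whose first block contains $0$, so it is at most $(d+1)^d$. Hence the squared cumulant is at most $(2d)^{2d}h^\ell$.

Group the tuples $(i,e_1,\dots,e_d)$ according to which of their $3d+1$ indices are equal. There are at most $(3d+1)!\le(4d)^{3d}$ groups, and Lemma~\ref{lem:count} applies to each connected one. Using $d!\ge(d/e)^d$ and \eqref{eq:rho},
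\[
\frac1n\sum_i\Gamma_i\le h+h\sum_{d=1}^D\frac{(2d)^{2d}(4d)^{3d}}{d!}\rho^d\le h\sum_{d\ge0}(256eD^4\rho)^d\le2h .
\]
By Cauchy--Schwarz,
\[
\E'\inner{\bm f,\bm v}\le\frac1{\sqrt n}\sum_i\sqrt{\Gamma_i\,\E'[f_i^2]}\le\sqrt{2h\,\E'\|\bm f\|^2}.
\]

\emph{Removing the conditioning.} On the negligible event that we excluded, use the trivial bound $\E'\inner{\bm f,\bm v}\le\sqrt{\E'\|\bm f\|^2}$. One more application of Cauchy--Schwarz gives
\[
\E\inner{\bm f,\bm v}\le\sqrt{2h+n^{-\omega(1)}}\le2\sqrt h=\frac{2\tau\log n}n.\qedhere
\]
\end{proof}

\end{document}
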